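# A sharp tail bound for the Grassmann condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subseteq\mathbb R^n$ be a regular cone. We bound the volume of the tube around the $m$-dimensional subspaces touching $C$ by a linear function of the radius. The bound holds for every radius, and its coefficient is the best possible for each pair $(m,n)$. For the Grassmann condition number of a standard Gaussian matrix $A\in\mathbb R^{m\times n}$, it gives $\operatorname{Prob}[\mathscr C(A)>t]<2\sqrt{m(n-m)}/t$ for all $t\ge1$, where the constant $2$ is optimal. Amelunxen and Bürgisser obtained the constant $6$ in the range $t>n^{3/2}$. We also show that the supremum of $\mathbb E[\ln\mathscr C(A)]$ over all regular cones is $\frac12\ln(m(n-m))+O(1)$, and we extend the tail bound to nonuniform distributions on the Grassmann manifold. The proofs count level crossings along random pencils of subspaces.

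## 1 Introduction

Iteration bounds for interior-point methods depend on the logarithm of a condition number of the input. In Smale's approach to the analysis of numerical algorithms [16], one removes this dependence by estimating the distribution of the condition number on random inputs. This paper finds the optimal estimate of the form $\mathrm{const}/t$ for convex feasibility over a general cone.

A closed convex cone $C\subseteq\mathbb R^n$ is *regular* if it has interior points and contains no line. Its polar is $\breve C=\{z\mid \langle z,x\rangle\le0\text{ for all }x\in C\}$. Given $A\in\mathbb R^{m\times n}$ with $1\le m<n$, the *homogeneous convex feasibility problem* asks which of the following systems is solvable:

$$Ax=0,\quad x\in\breve C\setminus\{0\},\tag{P}$$

$$A^Ty\in C,\quad y\in\mathbb R^m\setminus\{0\}.\tag{D}$$

Throughout, we write $k:=n-m$.

### 1.1 The Grassmann condition number

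For $A$ of full rank, the answer depends only on the point $W=\operatorname{im}A^T$ of the Grassmann manifold $\mathrm{Gr}_{n,m}$. The *ill-posed* subspaces, those that meet $C$ nontrivially but miss its interior, form a null set $\Sigma_m(C)$. Following Amelunxen and Bürgisser [2], put

$$\mathscr C(A):=\mathscr C(W):=\Big(\min_{W'\in\Sigma_m(C)}\|\Pi_W-\Pi_{W'}\|\Big)^{-1},$$

where $\Pi_W$ is the orthogonal projection onto $W$. By [2, Thm. 1.8], $\mathscr C(W)^{-1}=\sin d_g(W,\Sigma_m(C))$, with $d_g$ the geodesic distance. If $A$ is standard Gaussian, then $W$ follows the invariant probability measure $\operatorname{rvol}$. The tail of $\mathscr C(A)$ is therefore given by the volumes of the tubes

$$\mathcal T(\Sigma_m(C),\alpha):=\{W\mid d_g(W,\Sigma_m(C))\le\alpha\}.$$

The main theorem of Amelunxen and Bürgisser in [3] states that, for $n\ge3$ and every regular cone,

$$\operatorname{Prob}[\mathscr C(A)>t]<\frac{6\sqrt{m(n-m)}}{t}\quad\text{if }t>n^{3/2},\qquad \mathbb E[\ln\mathscr C(A)]<1.5\ln n+1.5.\tag{1.1}$$

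Amelunxen and Lotz [4, 5] later used Gaussian comparison inequalities to bound Renegar's condition number, which dominates $\mathscr C$, away from the phase transition between (P) and (D). Those tail bounds do not tend to zero as $t\to\infty$. We know of no published improvement of (1.1) valid for all cones.

### 1.2 Main results I: sharp average-case analysis

**Theorem 1.1.** *Let $C\subseteq\mathbb R^n$ be a regular cone, let $1\le m<n$, and let $A\in\mathbb R^{m\times n}$ be standard Gaussian. Then*

$$\operatorname{Prob}[\mathscr C(A)>t]<\frac{2\sqrt{m(n-m)}}{t}\qquad\text{for all }t\ge1,$$

$$\mathbb E[\ln\mathscr C(A)]\le\tfrac12\ln(m(n-m))+\ln2+1\le\ln n+1.$$

*No smaller absolute constant can replace the $2$ in the tail bound. Moreover, for all $m$ and $n$,*

$$\sup_C\ \mathbb E[\ln\mathscr C(A)]\ge\tfrac12\ln(m(n-m))-\ln2.$$

Thus the leading term $1.5\ln n$ of (1.1) becomes $\ln n$ for $m=n/2$ and $0.5\ln n$ for fixed $m$, and both values are optimal.

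Let $\rho(A)$ be Renegar's distance to ill-posedness [13], that is, the spectral norm distance from $A$ to the matrices for which both (P) and (D) are solvable. We also obtain a conic counterpart of Edelman's inequality $\operatorname{Prob}[\sigma_{\min}\le\varepsilon]\le\sqrt m\,\varepsilon$ for Gaussian $m\times m$ matrices [10].

**Corollary 1.2.** *Under the assumptions of Theorem 1.1, $\operatorname{Prob}[\rho(A)\le\varepsilon]\le2\sqrt m\,\varepsilon$ for all $\varepsilon>0$.*

### 1.3 Main results II: a Grassmannian tube inequality

Both statements follow from a geometric inequality that is sharp in every dimension. Let

$$a_j:=\sqrt2\,\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac j2)}$$

denote the mean length of a standard Gaussian vector in $\mathbb R^j$.

**Theorem 1.3.** *For every regular cone $C\subseteq\mathbb R^n$, all $1\le m<n$, and all $\alpha\ge0$,*

$$\operatorname{rvol}\mathcal T(\Sigma_m(C),\alpha)\le2\,a_m\,a_{n-m}\,\alpha.\tag{1.2}$$

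*For each pair $(m,n)$, the coefficient $2a_ma_{n-m}$ is the smallest with this property.*

**Remark 1.4.** The tube has a primal and a dual side, which are estimated separately in [3]. One cannot obtain (1.2) by bounding each side by $a_ma_{n-m}\alpha$. To see this, let $n=3$ and $m=1$, so that $a_1a_2=1$. Let $\breve C\cap S^2$ be an equilateral triangle just too large to fit into a zone of width $2\alpha$. As $\alpha\to0$, it has area $F\sim4\alpha^2/\sqrt3$ and perimeter $U\sim4\sqrt3\,\alpha$. The $\alpha$-neighborhoods of $\pm C\cap S^2$ are disjoint. By the spherical Steiner formula, the primal side has relative volume

$$\frac{(2\pi-F)\sin\alpha+U(1-\cos\alpha)}{2\pi}=\alpha+\Big(\frac1{\sqrt3\,\pi}-\frac16+o(1)\Big)\alpha^3>\alpha.$$

### 1.4 Idea of the proof of the tube inequality

A *pencil* is the circle of $m$-dimensional subspaces lying between an $(m-1)$-dimensional subspace $W^-$ and an $(m+1)$-dimensional subspace $W^+$. A formula of Crofton type expresses the density of the signed distance to $\Sigma_m(C)$ through its mean number of level crossings on a random pencil. Two crossings per level would give exactly (1.2).

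Tubes around spherically convex sets are generally not convex, so there can be more crossings. We bound the excess on the primal side by counting local minima of the angle between $W^+$ and the points of $C$. We then show that it is offset by a deficit on the dual side, caused by pencils that never reach the opposite level. The same holds with the two sides exchanged. This compensation is expressed by four differential inequalities that couple the dimensions $m-1$, $m$ and $m+1$.

### 1.5 Main results III: nonuniform distributions

At the cost of larger constants, the pencil method applies to any Lipschitz density.

**Theorem 1.5.** *Let $C\subseteq\mathbb R^n$ be a regular cone, and let $W\in\mathrm{Gr}_{n,m}$ have a Lipschitz density $f$ with respect to $\operatorname{rvol}$. Then, for all $t\ge1$,*

$$\operatorname{Prob}[\mathscr C(W)>t]\le\frac1t\Big(12\sqrt{m(n-m)}+19\int\|\nabla f\|\,d\operatorname{rvol}\Big).$$

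*If instead $W$ is uniform in any geodesic ball of radius $\sigma$, the bound holds with the integral replaced by $m(n-m)/\sigma$.*

The last assertion is a smoothed analysis in the uniform perturbation model of [6, 7].

### 1.6 Outline of the paper

Section 2 collects background. Section 3 derives Theorem 1.3 from two lemmas, whose proofs are postponed to Section 5 and Appendix A. Section 4 proves Theorem 1.1, Corollary 1.2 and Theorem 1.5.

## 2 Background from spherical convex geometry

### 2.1 Angles

Let $C\ne\{0\},\mathbb R^n$ be a closed convex cone and $K:=C\cap S^{n-1}$. For a proper nonzero subspace $W$, put

$$p(W):=p_C(W):=\min_{x\in K}\angle(x,W),\qquad q(W):=p_{\breve C}(W^\perp),\qquad d:=\max\{p,q\}.$$

These are Lipschitz functions of $W$. For regular $C$, at least one of $p(W)$ and $q(W)$ vanishes, and [2, Prop. 1.6, Thm. 1.8] give

$$d(W)=d_g(W,\Sigma_m(C)),\qquad \mathscr C(W)=1/\sin d(W).$$

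The substitution $(C,W)\mapsto(\breve C,W^\perp)$ exchanges $p$ with $q$ and $m$ with $k$. We refer to it as *duality*.

Polarity is continuous with respect to the Hausdorff metric on the sphere. Hence, if a sequence of cones converges, the associated functions $d$ converge uniformly. It therefore suffices to prove our tail bounds for regular *polyhedral* cones, and the resulting bounds on $d$ hold for all limits of regular cones.

### 2.2 Intrinsic volumes

The facts in this subsection can be found in [15, §6.5], with indices shifted by one. Let $F$ be a face of a polyhedral cone $C$ and $L=\operatorname{lin}F$. Write $\mathrm i(F)$ for the standard Gaussian measure of $F$ in $L$, and $\mathrm e(F)$ for that of $\breve C\cap L^\perp$ in $L^\perp$. The *intrinsic volumes*

$$V_j(C):=\sum_{\dim F=j}\mathrm i(F)\,\mathrm e(F)\tag{2.1}$$

extend continuously to all closed convex cones.

For regular $C$ and $0\le j\le n$, let $h_j$ be the probability that a uniform random subspace of codimension $j$ meets $C$ only at the origin. The spherical Crofton formula states that

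$$h_j=2\big(V_{j-1}(C)+V_{j-3}(C)+\cdots\big).\tag{2.2}$$

### 2.3 The constants $a_j$

The sequence $(a_j)$ is increasing, and

$$a_1^2=\frac2\pi,\qquad a_ja_{j+1}=j,\qquad a_j\sim\sqrt j,\qquad a_j^2<j-\frac14.\tag{2.3}$$

For the last inequality, note that $a_j^2/(j-\frac14)$ tends to $1$, and that replacing $j$ by $j+2$ multiplies it by $(j+1)^2(j-\frac14)/(j^2(j+\frac74))>1$.

If $u$ is uniform on $S^{j-1}$ and $w$ is a unit vector, then $\mathbb E|\langle w,u\rangle|=a_1/a_j$.

## 3 Deriving the tube inequality

### 3.1 Random pencils

From now on, $W$ is uniform in $\mathrm{Gr}_{n,m}$. Given $W$, choose independent uniform unit vectors $u\in W$ and $v\in W^\perp$, and set

$$W^-:=W\cap u^\perp,\quad W^+:=W+\mathbb Rv,\quad u_\theta:=u\cos\theta+v\sin\theta,\quad W_\theta:=W^-+\mathbb Ru_\theta.$$

We call $(W_\theta)_{\theta\in\mathbb R/\pi\mathbb Z}$ a *random pencil*. The subspaces $W^\pm$ are uniform in their dimensions. For each $\theta$, the triple $(W_\theta,u_\theta,u_{\theta+\pi/2})$ has the same law as $(W,u,v)$. The complements $W_\theta^\perp$ form a random pencil in $\mathrm{Gr}_{n,k}$, so every statement about $p$ has a dual statement about $q$.

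The next lemma is a variant of the classical Crofton argument; compare [12].

**Lemma 3.1.** *On $(0,\pi/2)$, the law of $p(W)$ has the density*

$$\beta\mapsto\frac{a_ma_k}2\;\mathbb E\,\#\{\theta\in\mathbb R/\pi\mathbb Z\mid p(W_\theta)=\beta\}.$$

*Proof.* By Rademacher's theorem, $p$ is differentiable at almost every $W$. Take such a $W$ with $\beta:=p(W)\in(0,\pi/2)$. Write a minimizing point as $x=w\cos\beta+z\sin\beta$, with unit vectors $w\in W$ and $z\in W^\perp$.

We have $p(W_\theta)\le\angle(x,W_\theta)$, with equality at $\theta=0$. So the two sides have the same derivative there. From

$$\cos^2\angle(x,W_\theta)=\|\Pi_{W^-}x\|^2+\langle x,u_\theta\rangle^2\tag{3.1}$$

we find that this derivative is $-\langle w,u\rangle\langle z,v\rangle$. Given $W$, its mean absolute value is $a_1^2/(a_ma_k)=2/(\pi a_ma_k)$.

For a Borel set $B\subseteq(0,\pi/2)$, the one-dimensional area formula gives

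$$\int_B\#\{\theta\mid p(W_\theta)=\beta\}\,d\beta=\int_0^\pi\mathbf 1_B(p(W_\theta))\Big|\frac{d}{d\theta}p(W_\theta)\Big|\,d\theta.$$

The right-hand side has expectation $\frac2{a_ma_k}\operatorname{Prob}[p(W)\in B]$. ∎

If $C$ is polyhedral, then $\cos p(W_\theta)$ is a semialgebraic function of $(\cos\theta,\sin\theta)$. It thus has finitely many monotone pieces. For all but finitely many $\beta$, the number of solutions of $p(W_\theta)=\beta$ is then zero if $\{\theta\mid p(W_\theta)\le\beta\}$ is the whole circle, and twice the number of components of this set otherwise.

**Lemma 3.2.** *If $L$ is a subspace with $1\le\dim L\le k$, then $\operatorname{Prob}[p_L(W)\le\beta]\le a_ma_k\beta$ for $0\le\beta<\pi/2$.*

*Proof.* We have $p_L(W_\theta)>\beta$ exactly when the quadratic form $\cos^2\beta\,\|w\|^2-\|\Pi_Lw\|^2$ is positive definite on $W_\theta$. This means that it is positive definite on $W^-$ and that its Schur complement is positive. The latter is a binary quadratic form in $(\cos\theta,\sin\theta)$. Hence $\{\theta\mid p_L(W_\theta)\le\beta\}$ has at most one component. By Lemma 3.1, the density of $p_L(W)$ is at most $a_ma_k$. Finally, $p_L(W)>0$ almost surely. ∎

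### 3.2 Two differential inequalities

In Sections 3.2 and 3.3, the cone $C$ is regular and polyhedral. Let $N(W,\beta)$ be the number of connected components of $\{x\in K\mid\angle(x,W)\le\beta\}$. The following lemma is proved in Section 5.

**Lemma 3.3.** *If $0<\beta<\pi/2$ and $a_ma_k\beta\le1$, then $\mathbb E\,N(W,\beta)\le1+h_{k+1}\,a_ma_k\,\beta$.*

For $m,k\ge2$, we abbreviate

$$a:=a_ma_k,\qquad a_+:=a_{m+1}a_{k-1},\qquad a_-:=a_{m-1}a_{k+1},\qquad h:=h_k,$$

and introduce the distribution functions

$$\begin{aligned}R(\beta)&:=\operatorname{Prob}[p(W)\le\beta],&R_-(\beta)&:=\operatorname{Prob}[p(W^-)\le\beta],\\ S(\beta)&:=\operatorname{Prob}[q(W)\le\beta],&S_+(\beta)&:=\operatorname{Prob}[q(W^+)\le\beta].\end{aligned}$$

By Lemma 3.1, they are absolutely continuous on $[0,\pi/2)$. Note that $R(0)=1-h$ and $S(0)=h$.

**Proposition 3.4.** *Let $m,k\ge2$. For almost all $\beta\in(0,\pi/2)$ with $a_\pm\beta\le1$,*

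$$R'\le a\,(1+h\,a_+\beta-R_-),\qquad R_-'\ge a_-(R-R_-),\tag{3.2}$$

$$S'\le a\,(1+(1-h)\,a_-\beta-S_+),\qquad S_+'\ge a_+(S-S_+).\tag{3.3}$$

*Proof.* Duality turns (3.2) into (3.3), so we only prove (3.2).

By (3.1), for each $x\in K$ the set $I_x:=\{\theta\in\mathbb R/\pi\mathbb Z\mid\angle(x,W_\theta)\le\beta\}$ is connected. It is nonempty exactly when $\angle(x,W^+)\le\beta$. Let $X$ be a component of $\{x\in K\mid\angle(x,W^+)\le\beta\}$. The compact set $\{(x,\theta)\mid x\in X,\ \theta\in I_x\}$ projects onto $X$ with connected fibers, so it is connected. Hence $\bigcup_{x\in X}I_x$ is connected as well.

It follows that $\{\theta\mid p(W_\theta)\le\beta\}$ has at most $N(W^+,\beta)$ components. If $p(W^-)\le\beta$, then this set is the whole circle, and $N(W^+,\beta)\ge1$. For all but finitely many $\beta$, we therefore have

$$\tfrac12\,\#\{\theta\mid p(W_\theta)=\beta\}\le N(W^+,\beta)-\mathbf 1\{p(W^-)\le\beta\}.$$

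Take expectations, and use Lemma 3.1 together with Lemma 3.3 in dimension $m+1$. This gives the first inequality in (3.2).

For the second, let $(U_\theta)$ be a random pencil in $\mathrm{Gr}_{n,m-1}$. The pair $(U_0,U^+)$ has the same law as $(W^-,W)$. The members of the pencil cover $U^+$, so $\min_\theta p(U_\theta)=p(U^+)$. Thus $p(U_\theta)=\beta$ has at least two solutions whenever $p(U^+)<\beta<p(U_0)$. This event has probability $R(\beta)-R_-(\beta)$, and Lemma 3.1 in dimension $m-1$ finishes the proof. ∎

### 3.3 The upper bound

For $m=1$, the compensation between the two sides takes place on each individual pencil. This is the content of the next lemma, proved in Appendix A. Write $e_\theta=(\cos\theta,\sin\theta)$.

**Lemma 3.5.** *Let $B$ be a nonempty compact convex semialgebraic subset of the closed unit disk, and let $\psi(\theta):=\arcsin\max_{x\in B}\langle x,e_\theta\rangle$. For $0<\alpha<\pi/2$,*

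$$\int_{-\alpha}^{\alpha}\#\{\theta\in[0,2\pi)\mid\psi(\theta)=\beta\}\,d\beta\le4\alpha.$$

*Proof of (1.2).* By duality we may assume $m\le k$. We may also assume $a_ma_k\alpha\le\frac12$, which implies $\alpha\le\pi/4$.

**Case $m=1$.** For a unit vector $w$, put $\psi(w):=\arcsin\max\{\langle y,w\rangle\mid y\in\breve C\cap S^{n-1}\}$. If $w\notin C$, then $\sin\psi(w)=\operatorname{dist}(w,C)$. If $w\in C$, then $\psi(w)=-q(\mathbb Rw)$. Hence $d(\mathbb Rw)$ equals $|\psi(w)|$ or $|\psi(-w)|$.

Applying Lemma 3.1 to both $p$ and $q$, we obtain

$$\operatorname{Prob}[d(W)\le\alpha]\le\frac{a_1a_k}2\;\mathbb E\int_{-\alpha}^\alpha\#\{\theta\in[0,2\pi)\mid\psi(u_\theta)=\beta\}\,d\beta\le2a_1a_k\alpha.$$

The last step is Lemma 3.5, with $B$ the projection of $\operatorname{conv}(\breve C\cap S^{n-1})$ onto the plane $W^+$.

**Case $2\le m\le k$.** Put $\lambda:=a_+/a$ and $\mu:=a_-/a$. By (2.3), $\lambda\le a_{m+1}/a_m=a_{m+1}^2/m$. This equals $4/\pi$ for $m=2$ and is at most $(m+1)/m$ in general. Also $\mu/\lambda=\frac{m-1}m\cdot\frac k{k-1}$. Thus

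$$\lambda/2\le\mu\le\lambda\le4/3.\tag{3.4}$$

We regard all functions as functions of $\tau:=a\beta\in[0,\frac12]$. By (3.4), Proposition 3.4 applies on this interval. The two sides of the tube have volumes $r:=R-(1-h)$ and $s:=S-h$. We must show that $T:=r+s$ satisfies $T(\tau)\le2\tau$.

Consider the positive operator

$$(J_\lambda g)(\tau):=\lambda\int_0^\tau e^{-\lambda(\tau-\xi)}g(\xi)\,d\xi.$$

Since $R_-(0),S_+(0)\ge0$, integrating the second inequalities in (3.2) and (3.3) gives

$$R_-\ge J_\mu(1-h+r),\qquad S_+\ge J_\lambda(h+s).$$

Insert these bounds into the first inequalities and add them:

$$T'\le2+h\,(\lambda\tau-J_\lambda1)+(1-h)(\mu\tau-J_\mu1)-J_\lambda s-J_\mu r.$$

We make three observations, writing $\operatorname{id}(\tau)=\tau$.

1. The quantity $\lambda\tau-J_\lambda1=\lambda\tau-1+e^{-\lambda\tau}$ increases with $\lambda$ and equals $J_\lambda(\lambda\operatorname{id})$.
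2. By (3.4), the kernel of $J_\mu$ is at least half that of $J_\lambda$. As $r\ge0$, we get $J_\mu r\ge\frac12J_\lambda r$.
3. By (3.2), $r'\le1+\lambda\tau$. Hence $r\le\tau+\lambda\tau^2/2\le\frac43\tau$, and so $\lambda\tau+r/2\le2\tau$.

Together they give

$$T'\le2+J_\lambda\big(\lambda\operatorname{id}+\tfrac12r-T\big)\le2+J_\lambda(2\operatorname{id}-T).$$

Thus $D:=2\operatorname{id}-T$ satisfies $D(0)=0$ and $D'+J_\lambda D\ge0$ almost everywhere. Consequently, $E(\tau):=D(\tau)+\int_0^\tau J_\lambda D$ is nonnegative and nondecreasing.

Fix $\tau\le\frac12$ and let $M:=\max_{[0,\tau]}|D|$. On $[0,\tau]$ we have $|D-E|\le\lambda M\tau^2/2\le M/6$. This yields $M\le\frac65E(\tau)$, and then

$$D(\tau)\ge E(\tau)-M/6\ge\tfrac45E(\tau)\ge0.\qquad∎$$

### 3.4 Optimality of the coefficient

Let $C$ be any regular cone. Consider the event that $W^-\cap C=\{0\}$ and that $W^+$ meets the interior of $C$. By (2.2), it has probability $h_{k+1}-h_{k-1}=2V_k(C)$.

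On this event, some member of the pencil meets the interior of $C$, and so has $q>0$. Moreover, some hyperplane containing $W^-$ meets $C$ only at the origin. It contains a member of the pencil, which has $p>0$. Hence $p-q$ takes both signs on the pencil, and $d(W_\theta)=\beta$ has at least four solutions for all sufficiently small $\beta>0$. Lemma 3.1 and Fatou's lemma give

$$\liminf_{\alpha\to0}\frac{\operatorname{rvol}\mathcal T(\Sigma_m(C),\alpha)}\alpha\ge4a_ma_k\,V_k(C),$$

in agreement with the first-order term of the tube formula in [3].

As $\eta\to0$, the regular cones

$$C_\eta:=\{(x',x_0,x'')\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^m\mid x_0\ge\eta\|x'\|+\|x''\|/\eta\}\tag{3.5}$$

converge to a half-space of $\mathbb R^k\times\{0\}$. Therefore $V_k(C_\eta)\to\frac12$. This completes the proof of Theorem 1.3. ∎

## 4 Condition number estimates

### 4.1 Proof of the Gaussian bounds

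*Proof of Theorem 1.1.* Put $c:=2\sqrt{mk}\le n$. The tail bound is trivial for $t<c$. For $t\ge c$, (2.3) gives $a_m^2a_k^2<mk-\frac14\le mk(1-t^{-2})$. By Theorem 1.3,

$$\operatorname{Prob}[\mathscr C(A)>t]\le2a_ma_k\arcsin\frac1t\le\frac{2a_ma_k}{t\sqrt{1-t^{-2}}}<\frac ct.$$

It follows that $\mathbb E[\ln\mathscr C(A)]\le\int_0^\infty\min\{1,ce^{-\xi}\}\,d\xi=\ln c+1$. The constant $2$ is optimal by Section 3.4, because $a_j\sim\sqrt j$.

For the lower bound on the expectation, take the cones (3.5) and $L:=\mathbb R^k\times\{0\}$. Almost surely $p_{C_\eta}(W)\to p_L(W)>0$, so $d(W)\to p_L(W)$ as well. By Fatou's lemma,

$$\sup_C\mathbb E[\ln\mathscr C(A)]\ge\mathbb E\Big[\ln\frac1{\sin p_L(W)}\Big]\ge\mathbb E[\ln\cot p_L(W)].$$

Split $A^T$ into an upper block $G_1\in\mathbb R^{k\times m}$ and a lower block $G_2\in\mathbb R^{m\times m}$. Let $y_0$ be a unit vector, depending only on $G_2$, that minimizes $\|G_2y\|$. Then

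$$\cot p_L(W)=\max_{y\ne0}\frac{\|G_1y\|}{\|G_2y\|}\ge\frac{\|G_1y_0\|}{\sigma_{\min}(G_2)}.$$

The vector $G_1y_0$ is standard Gaussian. Let $\gamma$ be Euler's constant. Since $\Gamma'(x)/\Gamma(x)-\ln x$ is increasing, comparison with $k=1$ gives

$$\mathbb E\ln\|G_1y_0\|^2=\ln2+\frac{\Gamma'(k/2)}{\Gamma(k/2)}\ge\ln k-\gamma-\ln2.$$

Appending a Gaussian row to $G_2$ does not decrease $\sigma_{\min}$. The Gram matrix $X$ of the enlarged matrix has density proportional to $e^{-\operatorname{tr}X/2}$ on the positive semidefinite cone. Translating by $xI_m$ shows that $\operatorname{Prob}[\lambda_{\min}(X)>x]=e^{-mx/2}$. Hence $\mathbb E\ln\sigma_{\min}(G_2)^2\le\ln(2/m)-\gamma$. Subtracting and halving, we obtain $\mathbb E[\ln\cot p_L(W)]\ge\frac12\ln(mk)-\ln2$. ∎

*Proof of Corollary 1.2.* The number $\rho(A)$ is the larger of the distances from $A$ to the solvable instances of (D) and of (P); see [2, §1.1]. That is,

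$$\rho(A)=\max\Big\{\min_{\|y\|=1}\operatorname{dist}(A^Ty,C),\ \min_{x\in\breve C,\ \|x\|=1}\|Ax\|\Big\}.$$

Append independent Gaussian columns to $A$ to obtain $A_N\in\mathbb R^{m\times N}$. Consider $W_N:=\operatorname{im}A_N^T$ and the cone $C\times\mathbb R^{N-n}$. This cone is a limit of regular cones, so $\operatorname{Prob}[d(W_N)\le\alpha]\le2\sqrt{mN}\,\alpha$ by Section 2.1 and (1.2). We have

$$\sin p(W_N)=\min_{y\ne0}\frac{\operatorname{dist}(A^Ty,C)}{\|A_N^Ty\|},\qquad\sin q(W_N)=\min_{x\in\breve C,\ \|x\|=1}\|(A_NA_N^T)^{-1/2}Ax\|.$$

Almost surely $A_NA_N^T/N\to I_m$, and hence $\sqrt N\,d(W_N)\to\rho(A)$. Fatou's lemma gives $\operatorname{Prob}[\rho(A)<\varepsilon]\le2\sqrt m\,\varepsilon$ for all $\varepsilon>0$, which implies the claim. ∎

### 4.2 Proof of the nonuniform bounds

The argument tests a small angle in a random direction, a device due to Sankar, Spielman and Teng [14]. It reduces the problem to neighborhoods of convex sets, as in the analyses of linear programming in [6, 9].

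*Proof of Theorem 1.5.* Expectations still refer to uniform $W$. Let $C$ be polyhedral and let $f\ge0$ be any Lipschitz function. Put $M:=\mathbb E\max_\theta f(W_\theta)$.

A function on a circle exceeds its mean by at most half its total variation. The tangent vector of the pencil at $W$ is $vu^T\in\operatorname{Hom}(W,W^\perp)$, and given $W$, the mean of $\langle\nabla f,vu^T\rangle^2$ is $\|\nabla f\|^2/(mk)$. Therefore

$$\mathbb Ef\le M\le\mathbb Ef+\frac{\pi}{2\sqrt{mk}}\,\mathbb E\|\nabla f\|.\tag{4.1}$$

We claim that

$$\mathbb E\big[f(W)\,\mathbf 1\{\mathscr C(W)>t\}\big]\le12\sqrt{mk}\,M/t.\tag{4.2}$$

We may assume $t\ge12\sqrt{mk}$. Define $\alpha$ by $\sin\alpha=2\sqrt m/t\le\frac16$, so that $\alpha\le2.02\sqrt m/t$.

Let $\psi(\theta):=\arcsin\operatorname{dist}(u_\theta,C+W^-)$. This function has the form required in Lemma 3.5, with $B$ the projection onto $\operatorname{lin}\{u,v\}$ of $\{y\in\breve C\cap(W^-)^\perp\mid\|y\|\le1\}$.

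Suppose $0<\psi(0)\le\alpha$. The gradient of $\operatorname{dist}(\cdot,C+W^-)$ at $u$ is a unit vector orthogonal to $W^-$. By homogeneity it equals $u\sin\psi(0)+z\cos\psi(0)$, where the unit vector $z\in W^\perp$ does not depend on $v$. Hence $\psi'(0)=\langle z,v\rangle$. Averaging over $v$ and $\theta$, and using the area formula with Lemma 3.5, we get

$$\frac{a_1}{a_k}\,\mathbb E\big[f(W)\mathbf 1\{0<\psi(0)\le\alpha\}\big]=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}f(W_\theta)\,\mathbf 1\{0<\psi\le\alpha\}\,|\psi'|\,d\theta\le\frac{2\alpha M}\pi.\tag{4.3}$$

Now suppose $0<\sin p(W)<1/t$, and choose a unit vector $w\in W$ with $\operatorname{dist}(w,C)=\sin p(W)$. Since $W\cap C=\{0\}$, the vector $u$ lies outside the closed cone $C+W^-$, so $\psi(0)>0$. Since $w-\langle w,u\rangle u\in W^-$, the condition $\langle w,u\rangle\ge1/(2\sqrt m)$ implies $\psi(0)\le\alpha$.

Given $W$, this condition has probability $\frac12$ if $m=1$. If $m\ge2$, Lemma 3.2 for the random line $\mathbb Ru$ in $W$ shows that its probability is at least

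$$\frac12\Big(1-a_1a_{m-1}\arcsin\frac1{2\sqrt m}\Big)\ge\frac12\Big(1-\frac{\pi a_1}6\Big)>0.29.$$

Combining this with (4.3) gives

$$\mathbb E\big[f(W)\mathbf 1\{0<\sin p(W)<1/t\}\big]\le\frac{a_1a_k\,\alpha M}{0.29}\le\frac{6\sqrt{mk}\,M}t.$$

Duality gives the same bound for $q$, which proves (4.2). As $6\pi<19$, the first assertion follows from (4.1).

Finally, let $U$ be a geodesic ball of radius $\sigma$. Apply (4.1) and (4.2) to

$$f_\eta:=\max\{0,\,1-d_g(\cdot,U)/\eta\}/\operatorname{rvol}U,$$

which dominates the uniform density on $U$. The manifold $\mathrm{Gr}_{n,m}$ has dimension $mk$ and nonnegative curvature. By the Bishop–Gromov theorem [8], enlarging the radius of $U$ by $\eta$ multiplies its volume by at most $\kappa:=(1+\eta/\sigma)^{mk}$. Thus $\mathbb Ef_\eta\le\kappa$ and $\mathbb E\|\nabla f_\eta\|\le(\kappa-1)/\eta$. Letting $\eta\to0$ proves the second assertion. ∎

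## 5 Counting components

We count local minima face by face. The factorization into internal and external angles is the one familiar from Grassmann angles and random projections of polytopes [1, 11].

*Proof of Lemma 3.3.* The set $\{x\in K\mid\angle(x,W)\le\beta\}$ is compact and semialgebraic, so it has finitely many components. At most one of them meets the connected set $K\cap W$, and such a component exists with probability $1-h_k$. Each other component contains a local minimizer $x$ of $\angle(\cdot,W)$ on $K$ with value in $(0,\beta]$.

Let $F$ be the face containing $x$ in its relative interior, and let $L:=\operatorname{lin}F$. Then $x$ locally minimizes $\|\Pi_{W^\perp}x\|^2$ on the unit sphere of $L$. So $x$ is an eigenvector for the smallest eigenvalue $\sigma^2=\sin^2p_L(W)$ of this quadratic form on $L$. In particular $0<p_L(W)\le\beta$, which forces $\dim L\le k$. The vector

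$$\nu(x):=\sigma^2x-\Pi_{W^\perp}x$$

lies in $L^\perp$, and it is nonzero because $0<\sigma^2<1$. The first-order condition for a local minimum on $K$ says that $\nu(x)\in\breve C$.

Now fix a face $F$ with $1\le\dim F\le k$. The principal angles in $(0,\pi/2)$ between $W$ and $L$ are almost surely distinct. Hence, on the event $0<p_L(W)\le\beta$, there are almost surely exactly two unit eigenvectors $\pm x$ for $\sigma^2$. Choose one by a fair coin toss.

The event and the law of $W$ are invariant under $O(L)\times O(L^\perp)$. Conditionally on the event, $(x,\nu(x)/\|\nu(x)\|)$ is therefore uniform on the product of the unit spheres of $L$ and $L^\perp$. The conditions $x\in F$ and $\nu(x)\in\breve C$ thus hold together with conditional probability $\mathrm i(F)\mathrm e(F)$.

By Lemma 3.2, the expected number of local minimizers in the relative interior of $F$ with value in $(0,\beta]$ is at most $2\,\mathrm i(F)\mathrm e(F)\,a_ma_k\beta$. Summing over the faces and using (2.1) and (2.2), we obtain

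$$\mathbb E\,N(W,\beta)\le1-h_k+2a_ma_k\beta\sum_{j=0}^kV_j(C)=1-h_k+(h_k+h_{k+1})\,a_ma_k\beta.$$

Since $a_ma_k\beta\le1$, the lemma follows. ∎

## Appendix A. The variation of a support function

*Proof of Lemma 3.5.* The integral in question is the total variation of $\psi$ truncated to $[-\alpha,\alpha]$. Let $\ell:=\sin\psi$ be the support function of $B$, and let $b:=\operatorname{dist}(0,B)$. As $B$ is semialgebraic, finitely many local extrema of $\ell$ divide the circle into arcs on which $\ell$ is monotone.

The face of $B$ in direction $e_\theta$ is $\ell(\theta)e_\theta+[\ell_-'(\theta),\ell_+'(\theta)]\,e_{\theta+\pi/2}$. At a local extremum this interval contains $0$, so

$$\ell(\theta)e_\theta\in B.\tag{A.1}$$

Hence every extremal value satisfies $|\ell|\ge b$. If it is negative, the point (A.1) is the point of $B$ nearest to the origin. Thus there is no negative extremum if $b=0$. If $b>0$, there is exactly one, with value $-b$, and we call the two adjacent arcs *special*. On all other arcs, $\ell\ge b$.

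If $b\ge\sin\alpha$, only the special arcs contribute, each at most $2\alpha$, and we are done. So assume $b<\sin\alpha$ and put $\phi_0:=\arccos(b/\sin\alpha)$. The special arcs, if present, together contribute at most $2(\alpha+\arcsin b)$.

Consider a nonspecial arc that contributes to the variation. Let $\ell_0<\sin\alpha$ and $\ell_1$ be its minimum and maximum, attained at the endpoints $\theta_0$ and $\theta_1$. Put $H:=\min\{\ell_1,\sin\alpha\}$. We choose $\theta'$ on the arc with $He_{\theta'}\in B$ as follows, and write $\phi$ for the length of the subarc from $\theta_0$ to $\theta'$.

- If $b=0$, take $\theta'=\theta_1$. The lengths $\phi$ of all these subarcs sum to at most $2\pi=4\phi_0$.
- If $b>0$, let $be$ be the point of $B$ nearest to the origin, so that $\langle x,e\rangle\ge b$ on $B$. By (A.1), the endpoints of the arc lie in the open half-circle centered at $e$. The arc avoids $-e$, so it lies in this half-circle. The segment from $\ell_0e_{\theta_0}$ to $\ell_1e_{\theta_1}$ therefore contains a point $He_{\theta'}$ with $\theta'$ on the arc. Both $\ell_0e_{\theta_0}$ and $He_{\theta'}$ are points of $B$ of norm at most $\sin\alpha$, so their directions are within $\phi_0$ of $e$. Hence the lengths $\phi$ sum to at most $2\phi_0$.

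The arc contributes $\arcsin H-\arcsin\ell_0$. We claim that

$$\arcsin H-\arcsin\ell_0\le\frac\phi{\phi_0}\,(\alpha-\arcsin b).\tag{A.2}$$

This is clear if $\phi\ge\phi_0$. Otherwise, $He_{\theta'}\in B$ gives $\ell_0\ge H\cos\phi$. Since $\arcsin H-\arcsin(H\cos\phi)$ is nondecreasing in $H$, the contribution is at most

$$\omega(\phi):=\alpha-\arcsin(\sin\alpha\cos\phi).$$

The derivative $\omega'(\phi)=\sin\alpha\sin\phi\,(\cos^2\alpha+\sin^2\alpha\sin^2\phi)^{-1/2}$ increases on $[0,\pi/2]$, so $\omega$ is convex there. As $\omega(0)=0$ and $\omega(\phi_0)=\alpha-\arcsin b$, this proves (A.2).

Summing over the arcs, the total variation is at most $4\alpha$ if $b=0$, and at most $2(\alpha-\arcsin b)+2(\alpha+\arcsin b)=4\alpha$ if $b>0$. ∎
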